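# On Lusin-type theorems and the second-order structure of convex vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^m$ be ordered by a closed convex pointed cone $C$ with nonempty interior. We prove that, on any set of finite measure, a $C$-convex function coincides off a set of arbitrarily small measure with a $C^{1,1}$ function that is convex with respect to any prescribed dilating cone of $C$. For locally strongly convex functions no dilation is needed, and the second function can be taken of class $C^2$. In general the dilation cannot be omitted: for every non-simplicial polyhedral cone $C$ and every $n\ge6$, there is a $C$-convex function on $\mathbb R^n$ that agrees with each $C$-convex $C^{1,1}$ function only on a null set.

**MSC:** 26B25; 28A75; 41A29; 49J52; 90C29

**Keywords:** convex vector function; Lusin property; biconjugate; dilating cone; second-order characterization

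## 1 Introduction

Tinh and Kim [1] characterized the convex vector functions of class $C^{1,1}$ by their generalized second-order derivatives. It is natural to ask how much of an arbitrary convex vector function this class describes.

For real functions the answer is known. Alberti [2] and Imomkulov [3] showed that a convex function equals a $C^2$ function, not necessarily convex, off a small set. Azagra and Hajłasz [4] proved that, on a set of finite measure, it equals a *convex* $C^{1,1}$ function off a small set; see also [5]. Azagra, Drake and Hajłasz [6] obtained a convex $C^2$ function when the given one is locally strongly convex.

The constructions in [4–6] use convex hulls, envelopes or maxima, which are not available when the order is not a lattice order. Applied to coordinates, they give convexity only with respect to a simplicial cone containing $C$, and every such cone may be much larger than $C$. As far as we know, the question has not been treated for other cones.

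Our first aim is to prove the $C^{1,1}$ theorem for all closed convex pointed cones with interior, at the price of an arbitrarily small dilation of the cone (Theorems 3.4 and 3.5). Biconjugation of a single real function determines a variable radius, and all components are averaged over balls of that radius. Averaging also extends the $C^2$ Lusin property of [6] to locally strongly convex vector functions, with no dilation (Theorem 4.1).

Our second aim is to show that the dilation is necessary. Among polyhedral cones, the theorem of Azagra and Hajłasz holds in all dimensions exactly for the simplicial ones. For the others, in six or more variables, even coincidence on a set of positive measure can be impossible (Theorem 5.6). We do not decide whether the dilation is needed for non-polyhedral cones or in fewer variables.

Section 2 collects notation and known facts. Sections 3 and 4 contain the positive results, and Section 5 treats polyhedral cones.

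## 2 Preliminaries

Throughout, $C\subseteq\mathbb R^m$ is a closed convex pointed cone, $e\in\operatorname{int}C$, and $y\preceq z$ means $z-y\in C$. Let $C^*$ be the dual cone. We use the Euclidean norm on $\mathbb R^n$, and on $\mathbb R^m$ the norm
$$\|y\|=\max_{\xi\in\mathcal B}|\xi(y)|,\qquad \mathcal B=\{\xi\in C^*:\xi(e)=1\}.$$
The Lebesgue measure of a set $E$ is denoted by $|E|$.

A function $f$ on a convex set is *$C$-convex*, or simply *convex*, if $\xi f$ is convex for all $\xi\in C^*$. It is *locally strongly convex* if every point has a neighborhood on which $f-\eta|x|^2e$ is convex for some $\eta>0$. The cone is *simplicial* if it is generated by a basis. As in [7], a closed convex cone $C'$ *dilates* $C$ if $C\setminus\{0\}\subseteq\operatorname{int}C'$.

**Lemma 2.1** [1, Theorem 4.6] *Let $K$ be a closed convex cone. A $C^{1,1}$ function $g$ on an open convex set is $K$-convex if and only if $M(v,v)\in K$ for all $x,v$ and all $M$ in the Clarke generalized second-order derivative $\partial^2g(x)$.*

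By mollification, it is enough that $D^2g(x)(v,v)\in K$ for almost every $x$.

**Lemma 2.2** (Alexandrov; see [8, Section 6.4]) *If $f$ is convex on an open convex set, then for almost every $a$ there is a polynomial $P_a$ of degree at most two with $f(x)-P_a(x)=o(|x-a|^2)$. The Alexandrov Hessian $D^2P_a$ is the density of the absolutely continuous part of the measure $D^2f$.*

The vector statement follows from the real one because $C^*$ contains a basis.

**Lemma 2.3** *Let $D$ be a convex body and let $D'\subseteq\operatorname{int}D$ be compact. There is $\varepsilon>0$ such that every real convex function on $D$ that vanishes off a set of measure at most $\varepsilon$ vanishes on $D'$.*

*Proof* Choose an open convex set $V$ with $D'\subseteq V$ and $\overline V\subseteq\operatorname{int}D$. Half-spaces meeting $V$ cut from $D$ a measure that is bounded below. Hence, for small $\varepsilon$, the convex hull of the zero set contains $V$. The function is then nonpositive on $V$ and vanishes at some point of $V$, so it vanishes on $V$. □

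## 3 A $C^{1,1}$ Lusin theorem

In this section $A$ denotes constants depending only on $n$. Let $h:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, and put $q(p)=|p|^2/2$. Define
$$\varphi_\lambda=(h^*-\lambda q)^{**}+\lambda q,\qquad H_\lambda=\varphi_\lambda^*\qquad(\lambda\ge0),$$
and $H_\lambda=h$ for $\lambda<0$. The function $H_\lambda$ is a double envelope of Lasry–Lions type [9]. Parts (ii) and (iii) below give the real Lusin theorem by the usual contact-set argument; compare [5]. The vector case depends on part (i).

**Lemma 3.1**

(i) *The function $H(x,\lambda)=H_\lambda(x)$ is finite, nondecreasing in $\lambda$, and jointly convex.*

(ii) *For $\lambda>0$, the gradient $\nabla H_\lambda$ is $1/\lambda$-Lipschitz.*

(iii) *For $\lambda>0$, the closed set $E_\lambda=\{H_\lambda=h\}$ satisfies $|B\setminus E_\lambda|\le n\lambda R^{-1}|B|$ for every ball $B$ of radius $R$.*

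*Proof* The function $\varphi_\lambda$ is the largest lower semicontinuous $\lambda$-strongly convex minorant of $h^*$. It is proper and infinite outside the closed unit ball. Hence $H_\lambda$ is finite and $1$-Lipschitz, and (ii) holds.

By maximality, $\varphi_\lambda$ is nonincreasing in $\lambda$, and
$$\varphi_{t\lambda+(1-t)\mu}\ge t\varphi_\lambda+(1-t)\varphi_\mu\qquad(0<t<1).$$
Thus $H(x,\lambda)=\sup_p(\langle p,x\rangle-\varphi_\lambda(p))$ is jointly convex for $\lambda\ge0$. Since it is nondecreasing in $\lambda$ and $H_0=h$, its extension to $\lambda<0$ is convex too.

For (iii), assume $\lambda<R$ and let $y$ belong to the concentric ball of radius $R-\lambda$. Let $x$ maximize $h-|\cdot-y|^2/(2\lambda)$. Then a paraboloid $P=c+|\cdot-y|^2/(2\lambda)$ majorizes $h$ and touches it at $x$. Since $P^*$ is a $\lambda$-strongly convex minorant of $h^*$, we have $h\le H_\lambda\le P$. Therefore $x\in E_\lambda$ and $y=x-\lambda\nabla H_\lambda(x)$, so $x\in B$. The map $I-\lambda\nabla H_\lambda$ is $1$-Lipschitz. Consequently $|E_\lambda\cap B|\ge(1-\lambda/R)^n|B|$. □

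Fix a smooth nonincreasing function $\beta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\overline H=\int_1^2H_\lambda\,d\lambda,\qquad \sigma=\int_1^2H_\lambda\,(\beta^2)''(\lambda)\,d\lambda .$$
Both functions have $A$-Lipschitz gradients, and $\overline H$ is convex.

**Lemma 3.2** *We have $\sigma\ge H_1-h\ge0$. On $E_2$, we have $\sigma=0$ and $\overline H=h$. Almost everywhere, for all $v$,*
$$|D^2\sigma(v,v)|\le A\,D^2\overline H(v,v),\qquad (D\sigma(v))^2\le A\,\sigma\,D^2\overline H(v,v).\tag{1}$$

*Proof* Integration by parts shows that $\sigma$ is the average of $\partial_\lambda H$ against the probability density $-(\beta^2)'$ on $[1,2]$. There $\partial_\lambda H\ge H_1-H_0$ by convexity. On $E_2$, the function $H$ is constant for $\lambda\le2$. This proves the first two assertions. The first inequality in (1) holds because $A\overline H\pm\sigma$ are convex.

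For the second, mollify $H$ in both variables, keeping the same notation. The derivative $\partial_\lambda H$ still vanishes for $\lambda\le-1$. Hence
$$\sigma=\int_{\mathbb R}\beta^2\,\partial_\lambda^2H\,d\lambda,\qquad D\sigma(v)=-2\int_1^2\beta\beta'\,\partial_\lambda\partial_vH\,d\lambda .$$
Joint convexity gives $(\partial_\lambda\partial_vH)^2\le\partial_\lambda^2H\,\partial_v^2H$. The Cauchy–Schwarz inequality now yields the desired bound, which can be written as
$$2t\,D\sigma(v)\le t^2\sigma+A\,D^2\overline H(v,v)\qquad(t\in\mathbb R).$$
This form passes to the limit in distributions when the mollification is removed. □

Let $\rho$ be a smooth even probability density supported in the open unit ball. For a function $u$ write
$$\Phi_u(x,s)=\int u(x+sz)\rho(z)\,dz .\tag{2}$$
If $u$ is convex, then $\Phi_u$ is jointly convex, and it is smooth for $s>0$. Mollification with a variable radius is classical [10], but it does not preserve convexity. For the radius used below, (1) controls the loss. The role of $h$ is that of a control function in the sense of [11].

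**Lemma 3.3** *Let $0<\theta\le1$ and $Mu(x)=\Phi_u(x,\theta\sqrt{\sigma(x)})$. If $u$ and $h-u$ are convex, then $Mu=u$ on $E_2$, the gradient of $Mu$ is $A/\theta$-Lipschitz, and $Mu+A\theta\overline H$ is convex.*

*Proof* The first assertion is immediate. For $\kappa>0$, put $r=\sqrt{\sigma+\kappa}$ and $w(x)=\Phi_u(x,\theta r(x))$. These functions are locally $C^{1,1}$. By (1), almost everywhere,
$$|Dr|\le A,\qquad |D^2r(v,v)|\le A\,r^{-1}D^2\overline H(v,v).\tag{3}$$

Write $\Delta_v^2u(x)=u(x+v)+u(x-v)-2u(x)$. Then
$$\Delta_v^2u(x)\le\Delta_v^2h(x)\le\Delta_v^2H_1(x)+2(H_1-h)(x)\le|v|^2+2r(x)^2 .$$
If $\ell$ is an affine support of $u$ at $x$, it follows that $0\le u-\ell\le6r(x)^2$ on $B(x,2r(x))$. Thus $u-\ell$ is $Ar(x)$-Lipschitz on $B(x,r(x))$. Since $\Phi_\ell(x,s)=\ell(x)$, differentiation of (2) gives
$$|\partial_s\Phi_u|\le Ar(x),\qquad |D^2\Phi_u|\le A/\theta\qquad\text{at }(x,\theta r(x)).\tag{4}$$

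With $\hat v=(v,\theta Dr(v))$, the chain rule reads
$$D^2w(v,v)=D^2\Phi_u(\hat v,\hat v)+\theta\,\partial_s\Phi_u\,D^2r(v,v).$$
The first term is nonnegative. By (3) and (4),
$$-A\theta\,D^2\overline H(v,v)\le D^2w(v,v)\le A\theta^{-1}|v|^2 .$$
So $w$ has the two remaining properties, uniformly in $\kappa$. Let $\kappa\to0$. □

Fix $\xi_0\in C^*$ with $\|y\|\le\xi_0(y)$ on $C$. For $\eta>0$ set
$$T_\eta y=y+\eta\xi_0(y)e,\qquad C_\eta=T_\eta^{-1}C .$$
We have $T_\eta^{-1}y=y-\eta\xi_0(y)e/(1+\eta\xi_0(e))$, so $\|T_\eta^{-1}\|\le2$. Since $C$ has a compact base, every dilating cone contains $C_\eta$ for small $\eta$.

**Theorem 3.4** *Let $f:\mathbb R^n\to\mathbb R^m$ be $C$-convex, with $\xi_0f$ $1$-Lipschitz, and let $\lambda>0$. There is a closed set $E$ such that:*

(i) *$|B\setminus E|\le n\lambda R^{-1}|B|$ for every ball $B$ of radius $R$;*

(ii) *for every $\eta\in(0,1]$, the function $f$ coincides on $E$ with a $C_\eta$-convex function on $\mathbb R^n$ whose derivative is $A/(\eta\lambda)$-Lipschitz.*

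*The constant $A$ depends only on $n$.*

*Proof* Replacing $f$ by $f(t\,\cdot)/t$, we may assume $\lambda=2$. Take $h=\xi_0f$ and $E=E_2$. For $\xi\in\mathcal B$, both $\xi f$ and $h-\xi f$ are convex. The operator $M$ is linear and does not depend on $\xi$. Lemma 3.3, with $\theta=\eta/A$, therefore shows that
$$G=Mf+\eta\overline He$$
is $C$-convex and has an $A/\eta$-Lipschitz derivative. On $E$ we have $G=T_\eta f$. The required function is $T_\eta^{-1}G$. □

This extends the characterization in Lemma 2.1 to all continuous functions.

**Theorem 3.5** *Let $U\subseteq\mathbb R^n$ be open and convex, and let $f:U\to\mathbb R^m$ be continuous. The following statements are equivalent.*

(i) *$f$ is $C$-convex.*

(ii) *For every cone $C'$ dilating $C$, every measurable $Z\subseteq U$ of finite measure and every $\varepsilon>0$, there is $g\in C^{1,1}(\mathbb R^n,\mathbb R^m)$ such that $|Z\cap\{f\ne g\}|<\varepsilon$ and*
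$$M(v,v)\in C'\qquad(x,v\in\mathbb R^n,\ M\in\partial^2g(x)).$$

*Proof* (i) ⇒ (ii). Choose a compact convex set $K\subseteq U$ with $|Z\setminus K|<\varepsilon/2$. Choose a smooth function $\chi:\mathbb R^n\to[0,1]$, compactly supported in $U$ and equal to $1$ near $K$. For $\xi\in\mathcal B$, the distributional Hessian of $\chi\,\xi f$ is bounded below, uniformly in $\xi$, and is nonnegative outside $\operatorname{supp}D\chi$.

Each point outside $K$ lies outside some closed ball containing $K$. A finite sum of radial functions therefore gives a smooth Lipschitz convex function $\psi$ that vanishes on $K$ and has positive definite Hessian on $\operatorname{supp}D\chi$. For large $N$, the function $\chi f+N\psi e$ is a Lipschitz $C$-convex extension of $f|_K$ to $\mathbb R^n$. Apply Theorem 3.4 to a multiple of it, with $\lambda$ and $\eta$ small, and use Lemma 2.1.

(ii) ⇒ (i). By Lemma 2.1, we have $f(x)+f(y)-2f((x+y)/2)\in C'$ whenever $f=g$ at these three points. Letting $\varepsilon\to0$ on bounded convex sets gives this relation for almost all pairs, and hence for all pairs. The intersection of the dilating cones is $C$. □

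When $m=1$ we have $C_\eta=C$, and we recover the theorem of [4].

## 4 Strongly convex vector functions

For real functions, the following statement is contained in [6].

**Theorem 4.1** *Let $U\subseteq\mathbb R^n$ be open and convex, and let $f:U\to\mathbb R^m$ be locally strongly convex with respect to $C$. For every $\varepsilon>0$ there is a $C$-convex function $g\in C^2(U,\mathbb R^m)$ with $|\{f\ne g\}|<\varepsilon$.*

*Proof* Apply Lemma 2.2 and the theorems of Egorov and Lusin on a locally finite partition of $U$. We obtain a nonempty relatively closed set $E$ with $|U\setminus E|<\varepsilon$ such that $a\mapsto P_a$ is continuous on $E$ and the expansions are uniform on compact subsets of $E$.

Take a Whitney covering of $\Omega=U\setminus E$ by balls $B_i=B(x_i,r_i)$, where $20r_i=\min\{1,\operatorname{dist}(x_i,\mathbb R^n\setminus\Omega)\}$; see [8, Section 6.5]. The balls $2B_i$ are locally finite in $\Omega$, have bounded overlap, and have comparable radii when they meet. Choose smooth functions $\phi_i$ with $1_{B_i}\le\phi_i\le1_{2B_i}$ and $|D^l\phi_i|\le Ar_i^{-l}$ for $l=1,2$. Choose $a_i\in E$ with $|a_i-x_i|\le2\operatorname{dist}(x_i,E)$.

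Let $\eta_i$ be the largest number in $(0,1]$ for which $f-\eta_i|x|^2e$ is convex on $4B_i$. Put
$$M_i=1+r_i^{-1}\operatorname*{ess\,osc}_{3B_i}Df,\qquad \omega_i=r_i^{-2}\sup_{4B_i}\|f-P_{a_i}\|,$$
$$\theta_i=\min\{\theta_0\eta_i/M_i,\ (\omega_i+r_i)^{1/4}\},\qquad \delta=\sum_i\theta_ir_i\phi_i .$$
Here $\theta_0>0$ is a small constant depending on $n$, so that $\delta\le r_i$ on $2B_i$. Define $g(x)=\Phi_f(x,\delta(x))$. Then $g=f$ on $E$, and $g$ is smooth on $\Omega$.

For $x\in2B_i$ and $0<s\le r_i$ we have $\|\partial_s\Phi_f\|\le M_ir_i$ and $D^2\Phi_f((v,\tau),(v,\tau))\succeq2\eta_i|v|^2e$. The chain rule gives
$$D^2g(x)(v,v)\succeq\Big(2\max_{x\in2B_i}\eta_i-A\sum_{x\in2B_i}\theta_iM_i\Big)|v|^2e\succeq0\qquad(x\in\Omega),\tag{5}$$
provided $\theta_0$ is small enough.

Now let $x_i\to a\in E$. Then $r_i\to0$, $\omega_i\to0$, and $\eta_i$ stays away from zero. Also $M_i$ stays bounded, because $f$ is convex and within $O(r_i^2)$ of an affine function on $4B_i$. Hence $\theta_i\to0$ and $\omega_i/\theta_i^2\to0$. The same holds for the neighboring balls. Therefore, on $B_i$,
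$$\delta\ge\theta_ir_i,\qquad D^l\delta=o(r_i^{1-l})\quad(l=0,1,2).$$
Moreover,
$$g(x)-P_{a_i}(x)=\delta(x)^2y_i+\Phi_{f-P_{a_i}}(x,\delta(x))$$
with bounded vectors $y_i$. At these points, the derivatives of $\Phi_{f-P_{a_i}}$ of order $l\le2$ are bounded by $A\omega_ir_i^2(\theta_ir_i)^{-l}$. Thus
$$D^l(g-P_{a_i})=o(r_i^{2-l})\quad\text{on }B_i\qquad(l=0,1,2).$$

The uniform expansions also give
$$D^l(P_{a'}-P_a)(x)=o\big((|x-a|+|x-a'|)^{2-l}\big)\qquad(x\to a,\ E\ni a'\to a).$$
These two estimates show that $g\in C^2(U)$ and that its Taylor polynomial at $a\in E$ is $P_a$. Since $D^2P_a(v,v)\in C$, convexity follows from (5) and Lemma 2.1. □

## 5 Polyhedral ordering cones

In this section all cones are polyhedral, pointed, and have interior in their ambient finite-dimensional spaces. We use the fact that the positive functionals vanishing on a face span the annihilator of that face.

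The argument has three steps. Coincidence on sets of positive measure implies a uniform estimate for periodic functions. For a non-simplicial cone, this estimate allows real convex functions to be smoothed while keeping finitely many linear identities. Finally, one explicit family of identities cannot be kept.

**Definition 5.1** Let $K$ be a cone. A *pattern* is a $K$-convex function on $\mathbb R^n$ whose Alexandrov Hessian vanishes almost everywhere and which is the sum of a $\mathbb Z^n$-periodic function and a polynomial $q$ of degree at most two. Its *size* is $\|D^2q\|$.

An *$(L,\varepsilon)$-approximant* of $f$ is a $K$-convex function $g$ on $Q=[0,1]^n$ with $L$-Lipschitz derivative and $|Q\cap\{f\ne g\}|\le\varepsilon$. We always take $0<\varepsilon\le1/2$.

The cone has *property $(U_n)$* if for every $\varepsilon$ there is $L$ such that every pattern of size at most $1$ has an $(L,\varepsilon)$-approximant.

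The $(L,\varepsilon)$-approximants of uniformly bounded functions are uniformly bounded and equi-Lipschitz. The relation of being an approximant survives uniform limits in $(f,g)$, since the upper limit of the coincidence sets has measure at least $1-\varepsilon$. Translation by a period changes a pattern by an affine function. The scaling $f\mapsto P^{-2}f(P\,\cdot)$ preserves both the size and $L$. Hence $(U_n)$ also applies to patterns of period $P$ on $[0,P]^n$, with $\varepsilon$ understood as a proportion.

**Lemma 5.2** *If $K$ fails $(U_n)$, there is a $K$-convex function $f$ on $\mathbb R^n$ such that $|\{f=g\}|=0$ for every $K$-convex, locally $C^{1,1}$ function $g$ on an open convex set.*

*Proof* There is $\varepsilon$ such that, for every $L$, some pattern $f^L$ of size at most $1$ has no $(L,\varepsilon)$-approximant. We may assume that its polynomial part is a quadratic form. By compactness, there is $\tau(L)>0$ such that no continuous function within $\tau(L)$ of $f^L$ on $Q$ has such an approximant.

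Define
$$f(x)=\sum_{j\ge1}\eta_jr_j^2f^{L_j}(x/r_j),\qquad L_j=j/\eta_j,$$
choosing $\eta_1,r_1,\eta_2,r_2,\dots$ in this order, with $0<\eta_j,r_j\le2^{-j}$. Put $\tau_j=\frac12\tau(L_j)\eta_jr_j^2$. We impose three conditions.

1. The $j$th term has norm at most $\eta_j(1+|x|^2)$.
2. For all $x\in B(0,j)$ off a set of measure $2^{-j}$, the sum of the earlier terms is within $\tau_j$ of an affine function on the cube of the grid $r_j\mathbb Z^n$ containing $x$.
3. The sum of the later terms has norm at most $\tau_j$ on $B(0,j+\sqrt n)$.

The first two hold for small $r_j$, because the earlier terms have zero Alexandrov Hessian almost everywhere. The third holds if the later $\eta$'s are small enough.

Suppose that $|\{f=g\}|>0$. By the Borel–Cantelli lemma, this set has a density point $x$ satisfying condition 2 for all large $j$. Rescale the corresponding cube to $Q$, subtract an affine function, and divide by $\eta_jr_j^2$. Then $f$ becomes a function within $\tau(L_j)$ of $f^{L_j}$. For large $j$, the function $g$ becomes an $(L_j,\varepsilon)$-approximant of it. This is a contradiction. □

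**Lemma 5.3** *Let $K$ have $(U_{n+1})$, and let $W$ be the linear span of a face of $K$. Given $N$ and $\varepsilon$, there is $L$ with the following property. If $f_1,\dots,f_N$ are patterns on $\mathbb R^n$ of size at most $1$ whose differences are $W$-valued, then they have $(L,\varepsilon)$-approximants whose differences are $W$-valued.*

*Proof* Choose a basis $(y_l)$ of $W$ in the face, and a complement of $W$. The $y_l$-coordinate of $f_a$ is a difference $w_{al}^+-w_{al}^-$ of real patterns of bounded size. Put $w_{al}=w_{al}^++\sum_{b\ne a}w_{bl}^-$. Then
$$f_a=f_0+\sum_lw_{al}\,y_l,$$
where $f_0$ is independent of $a$ and need not be convex. By adding one fixed pattern to all $w_{al}$ and adjusting $f_0$, we may assume that their polynomial parts $q_{al}$ are strictly convex.

Let $k_{al}$ be the supremum of the tangent planes to $q_{al}$ at the points of $T\mathbb Z^n$. Then $k_{al}-w_{al}$ is $T\mathbb Z^n$-periodic, and the cells on which $k_{al}$ is affine are dilates by $T$ of a fixed Voronoi tiling. Fix an integer $T$ so large that all $k_{al}$ are simultaneously affine on at least half of the unit lattice cubes in a period.

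Let $I_a=[(a-1)/N,(a-\frac12)/N]+\mathbb Z$, and let $I_a'$ be its open $1/(3N)$-neighborhood. The sets $I_a'$ cover $\mathbb R$. Choose $1$-periodic piecewise affine functions $\gamma_a$ equal to $1$ on $I_a'$ and to $-1$ on $I_b$ for $b\ne a$. Choose a piecewise affine pattern $\alpha$ on $\mathbb R$ such that all $\alpha+\gamma_a$ are convex. Let $S$ be a multiple of $T$ with $S^2>\sup|w_{al}-k_{al}|$, and define
$$F(x,t)=f_0(x)+\sum_{a,l}\max\big\{w_{al}(x)+S^2(\alpha+\gamma_a)(t/S),\ k_{al}(x)+S^2\alpha(t/S)\big\}\,y_l .$$

For $t\in SI_a'$, this is $f_a(x)$ plus a $K$-convex function. Hence $F$ is $K$-convex. Its Alexandrov Hessian vanishes almost everywhere, as one sees at density points of the sets where the branches are active. Thus $F$ is a pattern of period $S$, with size bounded in terms of $K,N,n$. For $t\in SI_a$,
$$F(x,t)=f_a(x)+\sum_{b\ne a}\sum_lk_{bl}(x)y_l+y(t),\qquad y(t)\in W.\tag{6}$$

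Put $\varepsilon'=\varepsilon/(8N)$ and let $J$ be a large integer. Property $(U_{n+1})$ gives a convex function $G$ on $[0,JS]^{n+1}$ that differs from $F$ on a proportion at most $\varepsilon'$. Its derivative is $L$-Lipschitz, where $L$ is independent of $J$ and of the $f_a$.

There is a lattice cube $z+Q$ on which all $k_{al}$ are affine and over which the exceptional proportion is at most $2\varepsilon'$. Divide the column over this cube into $J$ blocks of height $S$. At least half of the blocks have exceptional proportion at most $4\varepsilon'$. In each of these, and for each $a$, select a height $t_a\in SI_a$ at which the exceptional slice has measure at most $\varepsilon$.

Let $\ell(x)=f_0(z+x)-f_0(x)$, an affine function. By (6), the function $G(z+\cdot,t_a)-\ell$ differs by a $W$-valued affine function from an $(L,\varepsilon)$-approximant $g_a$ of $f_a$.

Let $\xi\in K^*$ vanish on $W$. The function
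$$t\mapsto\xi\big(G(z+x,t)-\ell(x)\big)$$
is convex, and at all selected heights it is bounded independently of $J$ and $x\in Q$. Take the median selected block. There are selected heights at distance at least $(J/4-2)S$ on both sides of it. Comparison of difference quotients gives $\xi(g_a-g_b)=O(1/J)$ for the approximants from this block. Let $J\to\infty$ along a subsequence. □

**Lemma 5.4** *Suppose that $C$ is non-simplicial and has $(U_6)$. Given $N$ and $\varepsilon$, there is $L$ such that, for every set $V$ of $N$ real patterns on $\mathbb R^2$ of size at most $1$, one can choose $(L,\varepsilon)$-approximants $Sv$ of the functions $v\in V$ with*
$$S(u+v)=Su+Sv\quad\text{on }Q'=[\tfrac14,\tfrac34]^2\qquad\text{whenever }u,v,u+v\in V.$$

*Proof* We may assume that $0\in V$ and that $\varepsilon$ is small.

If each facet of $C$ missed only one extreme ray, the facet functionals would be linearly independent, and $C$ would be simplicial. So some facet functional $\xi_3$ is positive at two vertices of a base of $C$. It is then positive at both ends $d_1,d_2$ of an edge. Indeed, either one of these vertices is not a maximizer of $\xi_3$ and has an increasing edge, or the face of maximizers contains an edge.

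Choose two further facet functionals $\xi_1,\xi_2$ and normalize so that
$$(\xi_1,\xi_2,\xi_3)(s\,d_1+t\,d_2)=(s,t,s+t).\tag{7}$$
Let $c_i$ lie in the relative interior of the facet $C\cap\ker\xi_i$. Then $\xi_j(c_i)>0$ for $j\ne i$. Put $d_3=d_1$, and define $1'=2'=3$ and $3'=1$. Thus $\xi_i(d_i)=\xi_{i'}(d_i)=1$.

For $0\le p\le3$, let $K_p$ be the cone of tuples $(y,(y_{iv})_{1\le i\le p,\,v\in V})$ of elements of $C$ satisfying
$$\xi_i(y_{iv})=\xi_i(y).$$
It is considered in the subspace defined by these equations, and it depends on $V$ only through $N$.

We claim that $K_p$ has $(U_{6-p})$. Suppose that this holds for $K_{p-1}$. The equation $\xi_p(y)=0$ defines a facet of $K_{p-1}$, as is seen by taking $y=c_p$ and positive multiples of $e$ for the other entries. Given a $K_p$-convex pattern, apply Lemma 5.3 to its $K_{p-1}$-part and to the diagonal tuples $(f_{pv},\dots,f_{pv})$, $v\in V$. Keep the approximant of the former and the first entries of the approximants of the latter. Together they form a $K_p$-convex approximant, with at most $N+1$ times the exceptional measure. This proves the claim.

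The equations $\xi_{i'}(y_{iv})=0$, for all $i,v$, define the span $W$ of a face of $K_3$. To see this, take $y=e$ and suitable positive multiples of $c_{i'}$ for $y_{iv}$. At this point no other inequality is active.

For each triple $u_1+u_2=u_3$ in $V$, form the $K_3$-convex pattern with first entry $u_1d_1+u_2d_2$ and with
$$f_{iv}=\begin{cases}v\,d_i,&v=u_i,\\[2pt] u_i\,\dfrac{c_{i'}}{\xi_i(c_{i'})}+v\,\dfrac{c_i}{\xi_{i'}(c_i)},&v\ne u_i.\end{cases}$$
In both cases $\xi_if_{iv}=u_i$ and $\xi_{i'}f_{iv}=v$. These patterns have bounded size and $W$-valued differences. Lemma 5.3 gives approximants for which $S_iv:=\xi_{i'}g_{iv}$ is independent of the triple.

By Lemma 2.3, a positive functional that annihilates an entry of a pattern also annihilates the corresponding entry of its approximant on $Q'$. Hence, on $Q'$, the entry $g_{iu_i}$ takes values in $\mathbb Rd_i$, and the first entry takes values in $\operatorname{span}\{d_1,d_2\}$. By (7),
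$$S_1u_1+S_2u_2=S_3u_3\quad\text{on }Q'.$$
Also $S_i0=0$ there. The triples $u+0=u$ and $0+u=u$ show that $S_1=S_2=S_3$ on $Q'$. Take $S=S_3$. □

The next construction starts from the classical fact that a regular hexagon is both a Minkowski sum of two triangles and a Minkowski sum of three segments.

**Lemma 5.5** *The conclusion of Lemma 5.4 is false for some $N$ and $\varepsilon$.*

*Proof* **Step 1: the family.** We work in the plane $t_0+t_1+t_2=0$, with indices modulo $3$, and put $\ell_i=t_{i+1}-t_{i+2}$. Let $\Lambda$ be the intersection of this plane with $100\mathbb Z^3$. A linear change of variables identifies $\Lambda$ with $\mathbb Z^2$.

Let $p$ be the even convex function with $p(0)=0$ and $p''=2\sum_{j\in\mathbb Z}\delta_{100j}$. Define
$$H(t)=\max_{k\in\mathbb Z^3,\ \sum k_i=1}\big(2\langle k,t\rangle-100(|k|^2-1)\big),\qquad H'=\sum_ip(\ell_i)-H .$$
The cells of $H$ form a hexagonal Voronoi tiling. Each edge lies on a line $\ell_i\in100\mathbb Z$, and across it $H$ and $p(\ell_i)$ have the same jump of gradient. Thus both $H$ and $H'$ are patterns. Where all $|\ell_i|\le30$,
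$$H=2\max_it_i,\qquad H'=-2\min_it_i,\qquad p(\ell_i)=|\ell_i|.\tag{8}$$

For $\tau=\pm1$ put $R_\tau a=(\tau-a)/2$. Let $\mu$ be the purely atomic probability measure on $[-1,1]$ determined by
$$\mu=\mu_{-1}+\mu_0+\mu_1,\qquad \mu_0=\tfrac12\delta_0,\qquad \mu_{\pm1}=\tfrac14(R_{\pm1})_*\mu .$$
For $i\in\{0,1,2\}$, $o=\pm1$ and $\tau\in\{-1,0,1\}$, define
$$v_{i,o,\tau}=\int p(\ell_i-o-a)\,d\mu_\tau(a),\qquad u_{i,o}=\sum_\tau v_{i,o,\tau}.$$

For each $(i,o,\tau)$ with $\tau=\pm1$, let $z(a)$ be the point where
$$\ell_i=o+a,\qquad \ell_{i+1}=-o+R_\tau a,\qquad \ell_{i+2}=-\tau+R_\tau a .$$
These three numbers sum to zero, so the point exists. Put
$$F=\int H(\cdot-z(a))\,d\mu(a),\qquad F'=\int H'(\cdot-z(a))\,d\mu(a).$$
Since $\mu$ is atomic, all these functions are patterns. They satisfy the twelve identities
$$F+F'=u_{i,o}+4v_{i+1,-o,\tau}+4v_{i+2,-\tau,\tau}.\tag{9}$$
Let $V$ consist of these functions and of the partial sums needed to write (9) and the definition of $u_{i,o}$ as two-term additions.

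**Step 2: a limit.** Suppose that the conclusion of Lemma 5.4 holds. Let $D=\{\max_i|\ell_i|\le20\}$ and fix a small $\varepsilon_0>0$. Apply that conclusion, with $\varepsilon$ much smaller than $\varepsilon_0$, to a fixed multiple of the functions $k^{-2}v(k\,\cdot)$, $v\in V$. After scaling back, we have convex functions $Sv$ on arbitrarily large squares. They satisfy all our identities and have uniformly Lipschitz gradients.

Call $q\in\Lambda$ *good* if each $Sv$ equals $v$ on $q+D$ off a set of measure $\varepsilon_0$. If $\varepsilon$ is small enough, more than nine tenths of the lattice points in a large square are good. Let $\mathbf d_0=(2,-1,-1)$, with cyclic shifts $\mathbf d_1,\mathbf d_2$, so that $\ell_i(\mathbf d_i)=0$. For any integer $J$ and a sufficiently large square, there is a point $q$ such that $q$ and the six points $q\pm100J\mathbf d_i$ are all good.

The errors $Sv-v$ are uniformly bounded on good translates of $D$. For $v=v_{i,o,\tau}$, the error is convex in the direction $\mathbf d_i$. It therefore varies by $O(1/J)$ along that direction within $q+D$.

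Translate to $D$ and let $J\to\infty$ along a subsequence. We obtain functions $b_v$ on $D$ with the following properties:

- $v+b_v$ is convex and differentiable, and $b_v=0$ off a set of measure $\varepsilon_0$;
- the $b_v$ satisfy the same identities as the functions $v$;
- the error of $v_{i,o,\tau}$ has the form $\beta_{i,o,\tau}(\ell_i-o)$.

Put $\beta_{i,o}=\sum_\tau\beta_{i,o,\tau}$.

On $D$, the function $v_{i,o,\tau}$ is affine on either side of the strip containing its kinks. On each side its error is convex, and by Lemma 2.3 it vanishes on an open set. Hence, for $|a|\le1$,
$$\beta_{i,o,0}(a)\ge0,\qquad \beta_{i,o,\tau}(a)\ge0\ \text{ if }\tau a\le0.\tag{10}$$
Since $|a|/2+\beta_{i,o,0}(a)$ is differentiable at $0$, we must have $\beta_{i,o,0}(0)>0$. Thus
$$\beta_{i,o}(0)>0.\tag{11}$$

**Step 3: propagation of the error.** We claim that, for $|a|\le1$ and $\tau=\pm1$,
$$\beta_{i,o}(a)\le4\beta_{i+1,-o,\tau}(R_\tau a)+4\beta_{i+2,-\tau,\tau}(R_\tau a).\tag{12}$$
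By symmetry take $i=0$, and consider the segment $t(s)=z(a)+s\mathbf d_0$, $|s|\le3$. Along it the error of $u_{0,o}$ is the constant $c=\beta_{0,o}(a)$. We have
$$t(s)-z(a')=\tfrac12(a-a')(0,1,-1)+s(2,-1,-1).$$
By (8), the function $F'(t(s))$ is affine for $s\ge0$, and $F(t(s))$ is affine for $s\le0$.

On $D\cap\{\ell_1\le-2,\ \ell_2\ge2\}$, the function $F$ and the last two terms of (9) are affine. The points $t(s)$ with $2\le s\le3$ and $|a|\le1$ form a compact subset of the interior of this region. By Lemma 2.3, the errors of those three functions vanish there. Hence (9) gives $b_{F'}(t(s))=c$ on $[2,3]$. Since $b_{F'}(t(s))$ is convex on $[0,3]$, we get $b_{F'}(z(a))\ge c$.

The same argument in the opposite region gives $b_F(z(a))\ge c$. Substitution in the error identity for (9) at $z(a)$ proves (12).

Now let
$$\Omega=\{a\in[-1,1]:\beta_{i,o}(a)>0\text{ for some }i,o\}.$$
By (11), this set contains an interval. If $a\in\Omega$, one of the terms on the right of (12) is positive. Since $R_\tau a\in\tau[0,1]$, the other two summands of the corresponding $\beta_{j,o'}(R_\tau a)$ are nonnegative by (10). Thus $R_{\pm1}\Omega\subseteq\Omega$.

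The images of $[-1,1]$ under the compositions of $j$ maps $R_{\pm1}$ are its $2^j$ dyadic subintervals. The set $\Omega$ occupies at least a fixed positive proportion of each of them. By the Lebesgue density theorem, $|\Omega|=2$. Therefore one of the eighteen functions $\beta_{i,o,\tau}$ is nonzero on a subset of $[-1,1]$ of measure at least $1/9$. The corresponding error is nonzero on a part of $D$ whose area is bounded below by an absolute constant. This is impossible for small $\varepsilon_0$. □

**Theorem 5.6** *Let $C$ be a pointed polyhedral cone with nonempty interior.*

(i) *If $C$ is simplicial, then for every $n$ the function $g$ in Theorem 3.5 can be chosen $C$-convex.*

(ii) *If $C$ is not simplicial and $n\ge6$, there is a $C$-convex function $f:\mathbb R^n\to\mathbb R^m$ such that*
$$|\{x\in U:f(x)=g(x)\}|=0$$
*for every open convex set $U$ and every $C$-convex, locally $C^{1,1}$ function $g$ on $U$.*

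*Proof* For (i), apply the real case to the coordinates of $f$ in a basis generating $C$.

For (ii), Lemmas 5.4 and 5.5 show that $C$ fails $(U_6)$. Lemma 5.2 gives the required function on $\mathbb R^6$. For $n>6$, compose it with a coordinate projection and use Fubini's theorem. □

**Example 5.7** Order the space $\{y\in\mathbb R^4:y_1+y_2=y_3+y_4\}$ by its nonnegative vectors. They form a cone over a square. By Theorem 5.6, there are real convex functions on $\mathbb R^6$ with
$$u_1+u_2=u_3+u_4$$
such that any convex $C^{1,1}$ functions with $g_1+g_2=g_3+g_4$ satisfy $(g_1,\dots,g_4)\ne(u_1,\dots,u_4)$ almost everywhere. An identity $u_1+u_2=u_3$, which corresponds to a simplicial cone, can always be preserved in the Lusin approximation.

## References

1. Tinh, PN, Kim, DS: On generalized Fenchel-Moreau theorem and second-order characterization for convex vector functions. Fixed Point Theory Appl. **2013**, 328 (2013)
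2. Alberti, G: On the structure of singular sets of convex functions. Calc. Var. Partial Differ. Equ. **2**, 17–27 (1994)
3. Imomkulov, SA: Twice differentiability of subharmonic functions. Russ. Acad. Sci. Izv. Math. **41**, 157–167 (1993)
4. Azagra, D, Hajłasz, P: Lusin-type properties of convex functions and convex bodies. J. Geom. Anal. **31**, 11685–11701 (2021)
5. Azagra, D, Cappello, A, Hajłasz, P: A geometric approach to second-order differentiability of convex functions. Proc. Am. Math. Soc. Ser. B **10**, 382–397 (2023)
6. Azagra, D, Drake, M, Hajłasz, P: $C^2$-Lusin approximation of strongly convex functions. Invent. Math. **236**, 1055–1082 (2024)
7. Henig, MI: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**, 387–407 (1982)
8. Evans, LC, Gariepy, RF: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
9. Lasry, JM, Lions, PL: A remark on regularization in Hilbert spaces. Isr. J. Math. **55**, 257–266 (1986)
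10. Burenkov, VI: Sobolev Spaces on Domains. Teubner, Stuttgart (1998)
11. Veselý, L, Zajíček, L: Delta-convex mappings between Banach spaces and applications. Diss. Math. **289** (1989)
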